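# Tracy–Widom first-passage-time statistics of a Brownian particle released from a smooth potential well by a slowly decaying exponential drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** An overdamped Brownian particle can be held in a potential well by an exponentially decaying drift and released as this drift fades. We obtain its first-passage-time distribution when the decay time $\tau$ diverges and the noise intensity $D$ vanishes with $D\tau$ fixed, so that activated escape and deterministic release compete. The force derived from the potential is assumed to be smooth and confining, with a single positive, nondegenerate global minimum between the starting point and the threshold. For every such potential, the centred and rescaled passage time converges, with all its moments, to minus a Tracy–Widom variable. Its Dyson index $\beta\propto 1/(D\tau)$ can take any positive value. Passage over $k$ identical barriers gives the $k$th extreme eigenvalue of the $\beta$-ensemble. For the corresponding integrate-and-fire neurons, with spike-triggered adaptation jumps that are bounded and large compared with $\tau^{-2/3}$, we prove that the stationary interspike intervals converge to a two-term moving average of independent Tracy–Widom variables. Finally, the same limit law holds for the exit time of any smooth finite-dimensional system swept through a generic saddle-node bifurcation, with additive noise of intensity of order $1/\tau$.

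## 1. Introduction

Many events in physics and biology occur when a fluctuating variable first reaches a prescribed level [1]. In one dimension, the statistics of this first-passage time (FPT) are well understood if the forces are constant in time. Far less is known if they change while the particle diffuses.

Integrate-and-fire (IF) neurons with spike-triggered adaptation pose such a problem. Each spike increases an inhibitory current, which then relaxes exponentially, so every interspike interval is an FPT under a decaying drift [2]. Lindner computed the corrections that a weak drift causes in the moments [3]. Urdapilleta expanded the whole distribution in powers of the drift amplitude, first for the Wiener process [4] and then for a general potential [5], as a step towards the interval statistics of adapting neurons. Those statistics have been analysed for weak adaptation [6], by linearization in the noise [7], and numerically [8].

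Adaptation is often slow and strong enough to silence a neuron after each spike. The neuron then waits in a potential well which gradually disappears in a saddle-node bifurcation. Without noise, escape follows the bifurcation after a delay set by the first zero of the Airy function [9]. With enough noise it precedes the bifurcation, and it is described by an adiabatic Kramers rate, as in Josephson junctions and force spectroscopy [10]. The scale separating these regimes is known [11]. The crossover has been studied by approximations and numerics [12, 13], and Herbert and Bouchet showed that one parameter controls it [13]. To our knowledge, the escape-time law across this crossover has not been identified.

Here we show that it is the Tracy–Widom law of random matrix theory [14]. We rely on the work of Ramírez, Rider and Virág [15], who expressed the Tracy–Widom distribution function as the probability that a diffusion never escapes over a *growing* cubic barrier. Reversing time turns this into the law of the escape time over a *shrinking* barrier. This step is short, and the reversed diffusion was already constructed by Dumaz and Labbé to study eigenfunctions [16]. Our main results concern its universality as $\tau\to\infty$ at fixed $D\tau$. They cover general potentials whose force has a smooth minimum below the threshold (Theorem 1), the stationary spike train of the associated adapting neuron (Theorem 2), and generic saddle-nodes in several variables with additive noise (Theorem 3).

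## 2. First-passage time under a slowly decaying drift: Theoretical framework

### 2.1. The system and its limit law

Let $f=-U'$ be the force derived from the potential. We consider

$$
dx=\left[f(x)-a\,e^{-t/\tau}\right]dt+\sqrt{2D}\,dW,\qquad x(0)=x_0, \tag{1}
$$

and denote by $T$ the first time at which $x=x_{\rm thr}>x_0$. This is the system of [5], with $\tau=\tau_{\rm d}$ and $a=-\epsilon/\tau_{\rm d}$. Our assumption on the potential is the following.

**(H$_k$)** The force $f$ is $C^2$, and $f(x)\to+\infty$ as $x\to-\infty$. Its minimum over $(-\infty,x_{\rm thr}]$ is $f_*>0$. This minimum is attained at exactly $k$ points $x_1<\dots<x_k$, all in $(x_0,x_{\rm thr})$, and $f''(x_i)=2\kappa>0$ for each $i$.

The generic case is $k=1$, and larger $k$ describes a stretch of a tilted periodic potential. Other local minima of $f$ are unrestricted. We define

$$
t_*=\tau\ln\frac{a}{f_*},\qquad \theta=\left(\frac{\tau}{\kappa f_*}\right)^{1/3},\qquad \beta=\frac{2f_*}{\kappa D\tau}. \tag{2}
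$$

The last barrier disappears at time $t_*$.

Let $\Lambda_1<\Lambda_2<\dots$ be the eigenvalues of the stochastic Airy operator $-\partial_y^2+y+\sigma B'(y)$ on $(0,\infty)$, with a Dirichlet condition at $0$. Here $B'$ is white noise and $\sigma=2/\sqrt\beta$. The variables $-\Lambda_k$ are the scaling limits of the largest eigenvalues of the Gaussian $\beta$-ensemble, and $TW_\beta=-\Lambda_1$ is the Tracy–Widom variable [15, Theorem 1.1].

Our proofs use one result about this operator [15, Theorem 1.2 and its proof]. Let

$$
dp=(y-\lambda-p^2)\,dy+\sigma\,dB(y),\qquad p(0)=+\infty, \tag{3}
$$

where $p$ restarts from $+\infty$ whenever it explodes to $-\infty$. Then

$$
\mathbb P(\Lambda_k<\lambda)=\mathbb P(p\text{ explodes at least }k\text{ times}). \tag{4}
$$

**Theorem 1.** *Assume (H$_k$). Let $\tau\to\infty$ and $D\to0$ with $\beta\in(0,\infty)$ fixed. Suppose that $a$ stays bounded and that $(a-f_*)\tau^{2/3}\to\infty$, as happens for any fixed $a>f_*$. Then*

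$$
\frac{T-t_*}{\theta}\longrightarrow\Lambda_k \tag{5}
$$

*in distribution and with all moments. For $k=1$ the limit is $-TW_\beta$.*

We first solve a reference system, and then show that equation (1) converges to it path by path.

### 2.2. The cubic potential with a linear drift

The reference system is

$$
dY=(Y^2+s)\,ds+\sigma\,dB(s),\qquad s\in\mathbb R, \tag{6}
$$

where $B$ is a two-sided Brownian motion and $Y$ restarts from $-\infty$ whenever it reaches $+\infty$.

In the spirit of [15], we split the noise into a regular part and a bounded remainder. Let $K_j$ be the Hölder constant of exponent $1/4$ of $\sigma B$ on $[j,j+1]$, and divide this interval into $N_j=\lceil K_j^4\rceil$ equal cells. On each cell, $\sigma B$ oscillates by at most $1$. Let $b$ be the linear interpolation of $\sigma B$ on this mesh, and put $w=\sigma B-b$. Then

$$
|w|\le1,\qquad |b'(s)|\le M\sqrt{1+|s|},\qquad M=\sqrt2\,\sup_{j}\frac{N_j}{\sqrt{1+|j|}}. \tag{7}
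$$

The $N_j$ are identically distributed and have all moments. For $m>2$, bounding the supremum in $M^m$ by a sum shows that $\mathbb EM^m<\infty$. Hence $R=100M^2\ge100$ has all moments, and

$$
|b'(s)|+10\le |s|/4\qquad\text{for }|s|\ge R. \tag{8}
$$

In terms of $Z=Y-w$, equation (6) is the ordinary differential equation $Z'=(Z+w)^2+s+b'$. The substitution $Z=\tan\varphi$ gives

$$
\varphi'=\Omega(\varphi,s),\qquad \Omega(\varphi,s)=(\sin\varphi+w\cos\varphi)^2+(s+b')\cos^2\varphi. \tag{9}
$$

The function $\Omega$ is smooth and $\pi$-periodic in $\varphi$, and piecewise continuous in $s$. Solutions therefore exist for all times, and distinct solutions never meet. Explosions of $Y$ correspond to the levels $\pi/2+\pi\mathbb Z$. Since $\Omega=1$ there, each level is met at most once, and it is crossed upwards.

**Proposition.** *Almost surely, equation (9) has exactly one solution with $-\pi/2\le\varphi\le-\pi/4$ on $(-\infty,-R]$. It reaches $(k-\frac12)\pi$ at a finite time $\zeta_k$, and $\zeta_k$ has the law of $\Lambda_k$.*

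*Proof.* Let $\varphi^r$ be the solution with $\varphi^r(-r)=-\pi/2$. If $Z=-1$ and $s\le-R$, then $Z'\le4+s+|b'|<0$ by (8). Thus $\varphi^r$ stays in $[-\pi/2,-\pi/4]$ during $[-r,-R]$. Also, $\varphi^r$ increases with $r$, because $\varphi^{r'}(-r)>-\pi/2$ for $r'>r$. Its limit $\varphi$ is a solution of the required kind.

No such solution touches $-\pi/2$ on $(-\infty,-R]$, since it would lie below that level just before. Two of them would therefore give finite solutions $Y_1\le Y_2\le0$ of (6) on this half-line. Their difference $\delta=Y_2-Y_1$ satisfies

$$
\delta'=(Y_1+Y_2)\,\delta\le-\delta^2 .
$$

A positive $\delta$ would blow up in finite backward time, so $\delta=0$. For $s\ge R$ we have $\Omega\ge(\sin\varphi+w\cos\varphi)^2+\cos^2\varphi\ge1/3$, so $\zeta_k$ is finite.

To find its law, fix $\lambda$ and let $\hat\varphi$ be the solution with $\hat\varphi(\lambda)=(k-\frac12)\pi$. Because solutions keep their order,

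$$
\zeta_k<\lambda\iff\varphi^r(\lambda)>\hat\varphi(\lambda)\text{ for some }r\iff\hat\varphi(-r)<-\pi/2\text{ for some }r .
$$

The last condition says that $\hat\varphi$, followed backwards from $\lambda$, crosses at least $k$ explosion levels. Now put

$$
p(y)=\tan\hat\varphi(\lambda-y)+w(\lambda-y).
$$

This process starts from $+\infty$ and solves (3), driven by the Brownian motion $B(\lambda-y)-B(\lambda)$. Equation (4) gives $\mathbb P(\zeta_k<\lambda)=\mathbb P(\Lambda_k<\lambda)$. $\square$

The uniqueness just proved makes $\zeta_k$ stable under perturbations.

**Lemma 1.** *Fix a path $B$ as above. Let $\varphi_\tau$ be absolutely continuous on $[s_0,S]$, where both endpoints depend on $\tau$. Suppose that, as $\tau\to\infty$, $s_0\to-\infty$, $S\ge-R$ stays bounded, and*

1. *$\int_{I\cap[s_0,S]}|\varphi_\tau'-\Omega(\varphi_\tau,s)|\,ds\to0$ for every bounded interval $I$;*
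2. *$-\pi/2-o(1)\le\varphi_\tau\le-\pi/4+o(1)$ on $[s_0,-R]$;*
3. *$\varphi_\tau(S)\to(k-\frac12)\pi$.*

*Then $S\to\zeta_k$.*

*Proof.* Continue $\varphi_\tau$ beyond $S$ as an exact solution of (9). Uniformly on bounded intervals,

$$
\varphi_\tau(s)=\varphi_\tau(-R)+\int_{-R}^s\Omega(\varphi_\tau(u),u)\,du+o(1),
$$

and the integrand is bounded there. By the Arzelà–Ascoli theorem, every sequence of values of $\tau$ has a subsequence along which $S$ converges and $\varphi_\tau$ converges locally uniformly to a solution of (9). By condition 2, this is the solution of the Proposition. By condition 3, the limit of $S$ is $\zeta_k$. $\square$

### 2.3. A general potential with an exponential drift

We rescale equation (1) by

$$
s=\frac{t-t_*}{\theta},\qquad Y=\kappa\theta\,(x-x_1),\qquad \eta=\frac\theta\tau=\frac1{\kappa f_*\theta^2}.
$$

Since $2D\kappa^2\theta^3=\sigma^2$, it becomes $dY=[F(Y)+G(s)]\,ds+\sigma\,dB$, where

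$$
F(y)=\kappa\theta^2\left[f\!\left(x_1+\frac{y}{\kappa\theta}\right)-f_*\right],\qquad G(s)=\frac{1-e^{-\eta s}}{\eta}. \tag{10}
$$

The motion begins at $s_0=-t_*/\theta$ and ends at $S=(T-t_*)/\theta$. We use the same $B$ for all $\tau$ and $a$. Then $Z=Y-w$ satisfies

$$
Z'=F(Z+w)+G(s)+b'(s). \tag{11}
$$

Fix $A>f_*$, and choose $x_-<x_0$ such that $f\ge A+1$ near $x_-$. Denote the rescaled positions of $x_-,x_0,x_i,x_{\rm thr}$ by $y_-,y_0,y_i,y_{\rm thr}$, and put $d(y)=\min_{1\le i\le k}|y-y_i|$. Below, $c$ and $C$ denote positive constants independent of $\tau$.

On the rescaled image of a fixed small neighbourhood of $[x_-,x_{\rm thr}]$, assumption (H$_k$) gives

$$
F(y)\ge c\,d(y)^2,\qquad |F'(y)|\le C\,d(y),\qquad F(y_i+z)\to z^2 . \tag{12}
$$

The last convergence is locally uniform in $z$.

**Lemma 2.** *The following bounds hold for all $\tau$ above a deterministic value.*

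*(a) For every $a>0$, $Z\le-1$ on $[s_0,-R]$, and $S\ge-R$.*

*(b) If $1/\tau\le a\le A$ and $R\le\theta$, then $Z\ge y_-$ on $[s_0,S]$, and $S\le\max(s_0,R)+C$.*

*(c) For every $a>0$ and $m\ge1$, $\|T\|_m\le C_m(1+a\tau)$, where $\|\cdot\|_m$ is the $L^m$ norm.*

*Proof.* (a) Initially $Z\le y_0+1<-1$. When $Z=-1$, we have $F(Z+w)\le5$ by (12). Since $G(s)\le s$, equation (8) gives $Z'<0$ there for $s\le-R$. Thus $Z\le-1$ and $Y\le0<y_{\rm thr}$ until time $-R$. If $s_0>-R$, there is nothing to prove.

(b) Here $|s_0|\le C\theta^2\ln\tau$, so it suffices to consider $|s|\le\theta^{5/2}$. In this range $|b'|\le\theta^{7/4}$ by (7). When $Z=y_-$,

$$
F+G=\kappa\theta^2\left[f(x)-ae^{-t/\tau}\right]\ge\kappa\theta^2 .
$$

Therefore $Z'>0$ there, and $Z$ stays above $y_-$.

For $s\ge R$ we have $G(s)\ge\frac12\min(s,1/\eta)$. The two bounds on $b'$ then give $G+b'\ge1$. By (11) and (12), $Z'\ge c\,[1+d(Z)^2]$ from time $\max(s_0,R)$ until $S$. This stage lasts at most $k\pi/c$, because $\int_{\mathbb R}dz/[1+d(z)^2]\le k\pi$.

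(c) Before $T$ we have $x(t)\ge x_0+f_*t-a\tau+\sqrt{2D}\,W(t)$. For $D\le1$ and $t\ge2(x_{\rm thr}-x_0+a\tau)/f_*$, it follows that $\mathbb P(T>t)\le\exp(-f_*^2t/16)$. $\square$

*Proof of Theorem 1.* Let $A$ be an upper bound for $a$. The assumptions imply $s_0\to-\infty$. Fix the path $B$. For large $\tau$ we have $R\le\theta$, and Lemma 2 gives $-R\le S\le R+C$.

We introduce a phase adapted to the potential,

$$
\varphi_\tau=\Phi(Z),\qquad \Phi(y)=\int_0^y\frac{du}{1+F(u)}. \tag{13}
$$

Write each $y\in[y_-,y_{\rm thr}+1]$ as $y_i+z$, with $y_i$ the nearest of $y_1,\dots,y_k$. The gaps between consecutive points of $y_-,y_1,\dots,y_k,y_{\rm thr}$ diverge. Dominated convergence and (12) therefore give

$$
\Phi(y_i+z)=(i-1)\pi+\arctan z+o(1), \tag{14}
$$

uniformly in $y$. Together with Lemma 2, this verifies conditions 2 and 3 of Lemma 1.

For condition 1, write $Z=y_i+z$ in the same way and compare

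$$
\varphi_\tau'=\frac{F(Z+w)+G(s)+b'}{1+F(Z)}
\qquad\text{with}\qquad
\Omega(\arctan z,s)=\frac{(z+w)^2+s+b'}{1+z^2}.
$$

Let $s$ range over a bounded interval and fix a large $L$. For $|z|\le L$, the difference tends to zero uniformly. For $|z|>L$, both expressions equal $1+O(1/L)$ by (12). Since $L$ is arbitrary, the difference tends to zero uniformly in $z$. By (14), and because $\Omega$ is periodic and Lipschitz in $\varphi$, we may replace $\arctan z$ by $\varphi_\tau$. Lemma 1 now shows that $S\to\zeta_k$ almost surely.

It remains to treat the moments. On $\{R\le\theta\}$ we have $|S|\le R+C$, so dominated convergence applies. On the complement,

$$
\mathbb E\left[|S|^m;R>\theta\right]\le\|S\|_{2m}^m\,\mathbb P(R>\theta)^{1/2}\to0 .
$$

Indeed, the first factor grows at most polynomially in $\tau$ by Lemma 2(c), and the second decays faster than any power. Thus $S\to\zeta_k$ in every $L^m$, and the Proposition identifies the limit law. $\square$

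## 3. Explicit solutions

### 3.1. FPT statistics for a single barrier

Let $\mathcal F_\beta$ be the distribution function of $TW_\beta$. For $k=1$, Theorem 1 gives the limiting survival probability,

$$
\mathbb P(T>t_*+\theta s)\longrightarrow\mathcal F_\beta(-s). \tag{15}
$$

At three noise levels, classical formulas express it through the solution of the Painlevé II equation $q''=uq+2q^3$ with $q(u)\sim{\rm Ai}(u)$ as $u\to+\infty$ [14]. For $D\tau=f_*/\kappa$,

$$
\mathcal F_2(-s)=\exp\left[-\int_{-s}^\infty(u+s)\,q(u)^2\,du\right]. \tag{16}
$$

For twice that noise intensity,

$$
\mathcal F_1(-s)=\mathcal F_2(-s)^{1/2}\exp\left[-\frac12\int_{-s}^\infty q(u)\,du\right], \tag{17}
$$

and there is a similar formula for $\beta=4$. The limiting mean and variance of $(T-t_*)/\theta$ are approximately $1.771$ and $0.813$ for $\beta=2$. For $\beta=1$ they are approximately $1.207$ and $1.608$.

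An example is the exponential IF neuron [17], with

$$
f(x)=\mu-\frac{x}{\tau_{\rm m}}+\frac{\Delta_T}{\tau_{\rm m}}\,e^{(x-x_T)/\Delta_T},\qquad x_0<x_T<x_{\rm thr}.
$$

It satisfies (H$_1$) whenever $f_*=\mu-(x_T-\Delta_T)/\tau_{\rm m}>0$. Its Dyson index is $\beta=4f_*\tau_{\rm m}\Delta_T/(D\tau)$.

### 3.2. Interspike interval statistics for the adapting neuron

We now include the fire-and-reset rule. At each spike, $x$ returns to $x_0$ and the adaptation current increases by $\Delta>0$. Let $a_n$ be the current just after spike $n$. The next interval $T_{n+1}$ is the FPT of (1) with $a=a_n$, and

$$
a_{n+1}=a_ne^{-T_{n+1}/\tau}+\Delta. \tag{18}
$$

This is the hidden Markov chain of [6].

**Theorem 2.** *Assume (H$_k$), and let $\tau\to\infty$ with $\beta$ fixed. Suppose that $\Delta\to\Delta_\infty\in[0,\infty)$ and $\Delta\tau^{2/3}\to\infty$. Put*

$$
T_*=\tau\ln\left(1+\frac{\Delta}{f_*}\right),\qquad\alpha=\frac{f_*}{f_*+\Delta_\infty}.
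$$

*For large $\tau$ the chain (18) has a stationary distribution. For any choice of stationary distributions and any fixed number of consecutive intervals,*

$$
\frac{T_n-T_*}{\theta}\longrightarrow\chi_n-\alpha\,\chi_{n-1} \tag{19}
$$

*jointly in distribution and with all mixed moments. The $\chi_n$ are independent copies of $\Lambda_k$, that is, of $-TW_\beta$ when $k=1$.*

*Proof.* We begin with existence and a rough bound. By pathwise comparison, $T_n\ge T_n^0$, where the $T_n^0$ are the independent passage times obtained with the same noise and $a=0$. The particle must cross $[x_0,x_{\rm thr}]$, where $f$ is bounded. Hence $\mathbb P(T_n^0\ge c)\ge1/2$ for some $c>0$, uniformly in $D\le1$. The factors $\xi_n=e^{-T_n^0/\tau}$ therefore satisfy $\|\xi_n\|_m\le1-c_m/\tau$, and

$$
a_n\le a_0\,\xi_1\cdots\xi_n+\Delta\,(1+\xi_n+\xi_n\xi_{n-1}+\dots+\xi_n\cdots\xi_2). \tag{20}
$$

This shows that the chain is tight on $[\Delta,\infty)$. It is also a Feller chain: since $e^{-t/\tau}$ is square integrable, the Cameron–Martin formula makes the law of $T$ continuous in $a$ in total variation. The Krylov–Bogolyubov theorem provides a stationary distribution. Letting $n\to\infty$ in (20) and using Lemma 2(c), we find that every stationary state satisfies

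$$
\|a_n\|_m\le C_m\tau,\qquad\|T_n\|_m\le C_m\tau^2. \tag{21}
$$

Next, define $S_n$ by $a_n=\Delta+f_*e^{-\eta S_n}$. Then $S_{n+1}$ is the variable $S$ of Section 2.3 for $a=a_n$. The corresponding starting time is $s_0=h(S_n)$, where

$$
h(s)=-\eta^{-1}\ln\left(e^{-\eta s}+\Delta/f_*\right).
$$

We have $h(0)=-T_*/\theta\to-\infty$ and $0<h'<1$, and $h'\to\alpha$ locally uniformly. Moreover,

$$
\frac{T_{n+1}-T_*}{\theta}=S_{n+1}-\left[h(S_n)-h(0)\right]. \tag{22}
$$

We generate the $n$th interval with its own two-sided Brownian motion $B_n$, independent of the past. Let $R_n$ and $\chi_n$ be the variables $R$ and $\zeta_k$ associated with $B_n$.

We claim that the stationary moments of $S_n$ are bounded uniformly in $\tau$. Lemma 2(a) gives $S_n\ge-R_n$, which controls the negative part. For the positive part, consider the event $\{R_n\le\theta,\ R_{n+1}\le\theta\}$. Its complement has probability at most $\varepsilon=2\,\mathbb P(R>\theta)$. On this event, for large $\tau$,

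$$
1/\tau\le a_n\le A:=\Delta_\infty+2f_* .
$$

Lemma 2(b) then gives

$$
S_{n+1}\le\max\left(h(S_n),R_{n+1}\right)+C\le\tau,
$$

where the last inequality uses $h\le\eta^{-1}\ln(f_*/\Delta)$. For large $\tau$ we also have $h(s)\le\max(s,0)-C-1$. By stationarity, the function $P(r)=\mathbb P(S_n>r+C)$ therefore satisfies

$$
P(r)\le\mathbb P(R>r)+P(r+1)+\varepsilon\quad(r\ge0),\qquad P(r)\le\varepsilon\quad(r\ge\tau).
$$

Iteration yields

$$
P(r)\le\sum_{j\ge0}\mathbb P(R>r+j)+(\tau+2)\,\varepsilon. \tag{23}
$$

The variable $R$ has all moments, and $\varepsilon$ decays faster than any power of $\tau$. Thus (23) bounds the contribution of $0\le S_n\le\tau$ to each moment. The contribution of $S_n>\tau$ vanishes by the Cauchy–Schwarz inequality, because (21) and $a_n\ge\Delta$ bound all moments of $S_n$ polynomially in $\tau$. This proves the claim.

In particular, with probability tending to one, $a_n\le A$ and $h(S_n)\le h(0)/2$. The proof of Theorem 1 gave $S\to\zeta_k$ along every sequence of amplitudes with $a\le A$ and $s_0\le h(0)/2$. Convergence in probability is therefore uniform over these amplitudes. Since $B_{n+1}$ is independent of $a_n$, it follows that $S_{n+1}-\chi_{n+1}\to0$ in probability. The claim upgrades this to convergence in every $L^m$, and (22) gives (19). $\square$

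For $k=1$, the proof also identifies the stationary law of the hidden variable: $\kappa\theta^2(a_n-\Delta-f_*)\to TW_\beta$ in distribution.

For $m\ge2$, the $m$th cumulant of $T_n/\theta$ tends to $1+(-\alpha)^m$ times that of $\Lambda_k$. The serial correlation coefficients satisfy

$$
\rho_1\to-\frac{\alpha}{1+\alpha^2},\qquad\rho_j\to0\quad\text{for each }j\ge2. \tag{24}
$$

When $k=1$ and $\tau^{-2/3}\ll\Delta\ll1$, the rescaled interval converges to the difference of two independent Tracy–Widom variables, and $\rho_1\to-1/2$.

### 3.3. Systems with several variables

Consider

$$
dX=V(X,t/\tau)\,dt+\tau^{-1/2}\,\Sigma\,dW,\qquad X\in\mathbb R^N, \tag{25}
$$

where $V(X,\lambda)$ is $C^3$, $V(0,0)=0$, and $\Sigma$ is a constant matrix. Suppose that $J=\partial_XV(0,0)$ has a simple zero eigenvalue, and that its other eigenvalues have negative real parts. Let $e$ and $l$ be right and left null vectors with $|e|=1$ and $l\cdot e=1$. We assume that

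$$
\kappa=\tfrac12\,l\cdot\partial_X^2V(0,0)[e,e]>0,\qquad g=l\cdot\partial_\lambda V(0,0)>0,\qquad\Sigma^{\mathsf T}l\ne0. \tag{26}
$$

These conditions say that a stable equilibrium is lost at $t=0$ in a generic saddle-node, and that the noise reaches the critical direction.

**Theorem 3.** *Under these assumptions, fix a sufficiently small $\delta>0$, and then a sufficiently small $\lambda_0>0$. Start (25) at time $-\lambda_0\tau$ from the stable equilibrium of $V(\cdot,-\lambda_0)$ near the origin. Let $T$ be the first time at which $|X|=\delta$. As $\tau\to\infty$,*

$$
\left(\frac{\kappa g}{\tau}\right)^{1/3}T\longrightarrow-TW_\beta\quad\text{in distribution},\qquad\beta=\frac{4g}{\kappa\,|\Sigma^{\mathsf T}l|^2}. \tag{27}
$$

The proof is given in the Appendix. The field need not derive from a potential, and $\Sigma$ may be degenerate. Whenever the assumptions hold, the theorem thus applies to damped particles with inertia, to Ornstein–Uhlenbeck coloured noise with a fixed correlation time, and to conductance-based neurons with current noise.

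## 4. Comparison to earlier approximations

Known properties of $TW_\beta$ connect Theorem 1 with the classical descriptions of escape. In this section $k=1$, and all limits are taken after $\tau\to\infty$.

As $\beta\to\infty$, $\Lambda_1$ concentrates at $2.338\ldots$, the modulus of the first zero of the Airy function. Its fluctuations become Gaussian and of order $\beta^{-1/2}$ (see [18]). This is the deterministic delay of [9] with a weak-noise correction. As $\beta\to0$, the suitably centred and scaled $TW_\beta$ converges to a Gumbel variable [19], the form obtained from adiabatic rate theory [10]. The control parameter of Herbert and Bouchet [13] equals $2/\beta$, so the Proposition gives the explosion-time law of their normal form, started in the remote past, for every value of that parameter.

At fixed $\beta$, the tails as $r\to\infty$ are [15, Theorem 1.3]

$$
\ln\mathbb P(\Lambda_1<-r)\sim-\tfrac23\,\beta r^{3/2},\qquad\ln\mathbb P(\Lambda_1>r)\sim-\tfrac1{24}\,\beta r^3. \tag{28}
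$$

Both exponents have a direct meaning in (6). The first is the Arrhenius exponent for a barrier of height $\frac43r^{3/2}$ at noise intensity $2/\beta$. The second is the action $\int_0^rs^2\,ds/(2\sigma^2)$ that the noise must spend to hold the particle in place after the barrier has gone.

Finally, equation (24) coincides with the weak-noise formula of Schwalger and Lindner [7] in the case where only adjacent intervals are correlated. Theorem 2 shows that this value persists at every fixed $\beta$, although the intervals are then not Gaussian and the dynamics cannot be linearized in the noise.

## 5. Final remarks and discussion

We have determined the FPT statistics of the system proposed in [5] in a limit where the expansion parameter of that work, $\epsilon=-a\tau$, diverges. Under (H$_1$), the potential enters only through the value and the curvature of the force at its minimum. The shape of the distribution depends on the single number $\beta$, which can be tuned continuously through the noise intensity or the decay time. In the adapting neuron, the same law determines all finite-dimensional distributions of the stationary interval sequence.

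The results have definite limits. Assumption (H$_k$) excludes the Wiener and Ornstein–Uhlenbeck processes solved explicitly in [4, 5], because their force is either constant or smallest at the threshold. The theorems hold at fixed $\beta$ and give no rate of convergence. Theorem 2 concerns fixed lags, so it does not by itself determine the long-time Fano factor. It also leaves out $\Delta\sim\tau^{-2/3}$, where we expect the neuron to retain a memory of the previous escape. Finding the stationary law in that range, for equation (6) with the drift lowered by a fixed amount at each explosion, remains open.

## Appendix. Proof of Theorem 3

Write $u=l\cdot X$, $v=X-ue$ and $\lambda=t/\tau$. On the invariant subspace $\ker l$, choose an inner product such that $\langle v,Jv\rangle\le-\gamma|v|^2$ with $\gamma>0$. All estimates below hold up to time $\min(T,\lambda_0\tau)$, and the constants do not depend on small $\delta$ or $\lambda_0$. At the initial equilibrium, $u\sim-\sqrt{g\lambda_0/\kappa}$ and $v=O(\lambda_0)$.

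*The stable directions.* Put $\varepsilon=\tau^{-2/5}$. Split $\tau^{-1/2}\Sigma W$ into its linear interpolation at integer times and a remainder $\nu$. With probability tending to one, both $\nu$ and the slope of the interpolation are bounded by $\varepsilon$ for $|t|\le\tau$. On this event, $\tilde X=X-\nu$ satisfies $\tilde X'=V(\tilde X,\lambda)+O(\varepsilon)$.

Let $\tilde u$ and $\tilde v$ be the components of $\tilde X$, and put $Q=\tilde u^2+|\lambda|+\varepsilon$. Taylor's formula gives

$$
|\tilde u'|\le C\left(Q+|\tilde v|^2\right),\qquad\frac{d}{dt}|\tilde v|\le-\gamma|\tilde v|+C\left(Q+|\tilde v|^2\right).
$$

Choose $K\ge4C/\gamma$ such that $|\tilde v|<KQ$ initially. If $|\tilde v|=KQ$ and $\delta$ is small, then $|\tilde v|^2\le Q$. At such a time,

$$
\frac d{dt}|\tilde v|\le-\frac{\gamma KQ}{2},\qquad|Q'|\le\left[C'\delta+o(1)\right]Q .
$$

For small $\delta$, the inequality $|\tilde v|\le KQ$ is therefore preserved. Consequently,

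$$
|v|\le C\left(u^2+|\lambda|+\varepsilon\right). \tag{A.1}
$$

In particular, $|u|\ge\delta/2$ at the exit time.

*The critical direction.* By (A.1) and Taylor's formula,

$$
l\cdot V=\kappa u^2+g\lambda+O\!\left[(|u|+|\lambda|+\varepsilon)(u^2+|\lambda|+\varepsilon)\right].
$$

Set $\theta=(\tau/\kappa g)^{1/3}$, $s=t/\theta$ and $Y=\kappa\theta u$. Since $\theta\varepsilon=O(\tau^{-1/15})$, we obtain

$$
dY=(Y^2+s+E)\,ds+\sigma\,dB,\qquad|E|\le C\left(|u|+|\lambda|+\tau^{-1/15}\right)\left(1+Y^2+|s|\right), \tag{A.2}
$$

where $\sigma^2=\kappa|\Sigma^{\mathsf T}l|^2/g=4/\beta$. For small $\delta$ and $\lambda_0$ and large $\tau$, this gives $|E|\le\frac14(1+Y^2+|s|)$.

By Brownian scaling we may use the same $B$ for all $\tau$. By the Borel–Cantelli lemma, every sequence $\tau\to\infty$ has a subsequence along which, almost surely, (A.2) eventually holds. We work along such a subsequence and put $Z=Y-w$ and $S=T/\theta$. For large $\tau$, equations (7), (8) and (A.2) imply three inequalities:

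- If $Z=-1$ and $s\le-R$, then $Z'<0$.
- If $Z=-\kappa\theta\delta/4$, then $Z'>0$, provided that $\lambda_0/\delta^2$ is small. This uses $|s|\le\kappa g\lambda_0\theta^2$ and $b'=O(\theta)$.
- If $s\ge R$, then $Z'\ge1+\frac34(Z+w)^2$.

The initial value of $Z$ lies between the two levels just considered. The second inequality excludes an exit with $u<0$. The first then gives $S\ge-R$, and the third gives $S\le R+C$, so the exit occurs before time $\lambda_0\tau$. At the exit, $Z\ge\kappa\theta\delta/2-1\to\infty$. Hence $\varphi_\tau=\arctan Z$ satisfies conditions 2 and 3 of Lemma 1, with $k=1$.

For condition 1, note that

$$
\varphi_\tau'-\Omega(\varphi_\tau,s)=\frac{E}{1+Z^2}.
$$

On a bounded interval of $s$ this quantity is bounded, and it tends to zero uniformly on $\{|Z|\le L\}$ for each fixed $L$. For large $L$ we have $Z'\ge Z^2/2$ on $\{|Z|>L\}$, so the time spent there is at most $4/L$. Letting $\tau\to\infty$ and then $L\to\infty$ verifies condition 1.

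Thus $S\to\zeta_1$ almost surely along the subsequence, and hence in probability as $\tau\to\infty$. The Proposition gives (27). $\square$
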